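# ON THE WORST-CASE STRENGTH OF THE ODD CYCLE FACETS OF SET PACKING POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Padberg obtained two families of facets of the set packing polyhedron, one from the cliques of the intersection graph and one by sequential lifting from its chordless odd cycles. We bound the worst-case integrality gap that these facets leave on graphs with $n$ nodes. If cycles of length at most $2k+1$ are lifted in all possible orders, the gap is $n/(k\log^2 n)$ up to a factor $O(\log^3(k\log n))$, provided that $\log k$ is at most a small constant times $(\log n)^{1/4}$. In this range, adding every valid inequality with nonnegative integer coefficients and right-hand side at most $k$ improves the worst case by no more than that factor. The gain from longer cycles eventually stops: with no restriction on length, the gap lies between $n/2^{O(\sqrt{\log n\log\log n})}$ and $n/2^{\Omega((\log n)^{1/4})}$.

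## 1. Introduction

Passing to the intersection graph $G=(N,E)$ turns any set packing problem with $n$ variables into the node-packing problem

$$
\text{(P)}\qquad \max\ cx,\qquad x_i+x_j\le 1\ \text{ for }(i,j)\in E,\qquad x\in\{0,1\}^N .
$$

Let $P_I$ be the convex hull of its solutions. Padberg [9] proved that the maximal cliques of $G$ give facets of $P_I$, and that each chordless odd cycle gives further facets when the remaining variables are lifted one at a time. These inequalities became standard cutting planes [7, 8]. He also showed by an example that they do not describe $P_I$, and many other facets have been found since; see e.g. [10, 11]. We ask how much his two families achieve in the worst case, and how much more other inequalities could achieve. Goemans [6] studied questions of this kind for the travelling salesman problem.

A *hole* will mean a chordless cycle of length $2s+1\ge5$. Given a hole with node set $S$, put $\beta_v=1$ for $v\in S$ and take the other nodes in any order. Each in turn receives the coefficient

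$$
\beta_v=s-\max\{\beta(I): I\text{ is an independent set of earlier nodes, none adjacent to }v\},\tag{1.1}
$$

where the nodes of $S$ count as earlier. The $\beta_v$ are nonnegative integers, and $\beta x\le s$ is a facet of $P_I$ [9, Theorem 3.3]. We call it a *cycle facet*. Nodes with no neighbour in $S$ receive the coefficient zero, as in [9].

Let $P_k$ be the set of $x\ge0$ satisfying all clique facets and all cycle facets with $s\le k$. Let $Q_k$ be the set of $x\ge0$ satisfying all valid inequalities $\pi x\le\pi_0$ with nonnegative integer data and $\pi_0\le k$. Thus $P_I\subseteq Q_k\subseteq P_k$. Define

$$
\Gamma_k(n)=\max_{G,\,c}\ \frac{\max\{cx:x\in P_k\}}{\max\{cx:x\in P_I\}},
$$

where $G$ has $n$ nodes and $c\ge0$ is nonzero. Define $\Gamma_k^*(n)$ in the same way from $Q_k$, and write $\Gamma_\infty(n)$ when holes of every length are admitted. Logarithms are to base 2, and $n$ is large. We prove that, for an absolute constant $\theta>0$ and all $1\le k\le 2^{\theta(\log n)^{1/4}}$,

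$$
\Omega\!\left(\frac{n}{k\log^2n}\right)\le\Gamma^*_k(n)\le\Gamma_k(n)\le O\!\left(\frac{n\log^3(k\log n)}{k\log^2 n}\right),\tag{1.2}
$$

and that

$$
n\,2^{-O(\sqrt{\log n\log\log n})}\le\Gamma_\infty(n)\le n\,2^{-\theta(\log n)^{1/4}}.\tag{1.3}
$$

For cliques alone, the order $n/\log^2n$ goes back to Erdős [2]. Adding the unlifted odd cycle inequalities does not change this order (Remark 2.3). To our knowledge, no better upper bound was known for the lifted ones.

The lower bound in (1.2) is a routine random graph calculation, like those of Alon and Sudakov [1]. Their results on local and global independence numbers are the closest earlier work, and apply naturally to the rank inequalities $x(W)\le\alpha(W)$, where $\alpha$ denotes the independence number. Our main result is the upper bound in (1.2). A rank inequality can be written for any node set $W$. A cycle facet, in contrast, needs a chordless cycle of the right length, and its coefficients are then dictated by (1.1).

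The lower bound in (1.3) uses graph products, as does Feige's bound $n/2^{O(\sqrt{\log n})}$ for the gap of the Lovász theta function [5]. It does not follow from that bound, since the theta relaxation need not satisfy the cycle facets.

Section 2 contains the lower bounds. In Section 3 we show that rule (1.1) can do arithmetic modulo $s$, and we use this to give the coefficient one to a large set of nodes. In Section 4 we find the required configuration in every sufficiently well mixed graph with small independence number. Section 5 deduces the upper bounds.

## 2. Graphs on which the facets are weak

**Lemma 2.1.** *Let $n$ be large, $k\ge1$ and $d=\lceil2\log n\rceil$. There is a graph on $n$ nodes with $\alpha\le14dk$ in which every set of $h$ nodes, $1\le h\le3dk$, spans fewer than $dh$ edges.*

**Proof.** Choose edges independently with probability $p=1/(9k)$. A given set of $h\le3dk$ nodes spans at least $dh$ edges with probability at most
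$$(ehp/2d)^{dh}\le2^{-dh}\le n^{-2h}.$$
The sum over all such sets is $o(1)$. For $r=14dk+1$, the expected number of independent $r$-sets is at most $(ne^{-p(r-1)/2})^r=o(1)$. ∎

**Corollary 2.2.** *For all $k\ge1$ we have $\Gamma_k^*(n)=\Omega(n/(k\log^2n))$.*

**Proof.** In the graph of Lemma 2.1, every nonempty subgraph on at most $3dk$ nodes has a node of degree less than $2d$. Such subgraphs are therefore $2d$-colourable.

Let $\pi x\le\pi_0$ be one of the inequalities defining $Q_k$. Its support has independence number at most $k$. The support has at most $2dk$ nodes, since any $2dk+1$ nodes contain an independent set of size $k+1$. Summing over its colour classes gives $\sum_v\pi_v\le2d\pi_0$. Hence the vector with all entries $1/(2d)$ lies in $Q_k$, and $\Gamma_k^*(n)\ge n/(28d^2k)$. ∎

**Remark 2.3.** For $k=1$ this vector satisfies all clique inequalities and all unlifted inequalities $x(S)\le s$, whatever the length of the hole. Without lifting, the gap thus remains $\Omega(n/\log^2n)$.

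**Theorem 2.4.** $\Gamma_\infty(n)\ge n\,2^{-O(\sqrt{\log n\log\log n})}$.

**Proof.** Let $B$ be the graph of Lemma 2.1 on $m$ nodes with $k=1$. Put $d=\lceil2\log m\rceil$ and $r=14d$, so that $\alpha(B)\le r$.

Any $3d$ nodes of $B$ have edge density less than $2d/(3d-1)\le3/4$. By averaging, the same holds for any $h\ge3d$ nodes, so one of these has at least $h/5$ non-neighbours among them. By induction on $i$, a node set of $B$ with independence number at most $i$ has fewer than $3d\cdot5^i$ elements.

Let $B^t$ be the lexicographic power of $B$. Its nodes are the $t$-tuples of nodes of $B$, and two tuples are adjacent if their first differing entries are adjacent in $B$. Then $\alpha(B^t)\le r^t$. We claim that every node set $W$ of $B^t$ with $\alpha(W)=a\le r$ satisfies

$$
|W|\le(15dr)^t\,5^a.\tag{2.1}
$$

This is clear for $t=0$. For $t\ge1$, divide $W$ into classes $W_v$ according to the first entry $v$. For $1\le b\le a$, the nodes $v$ with $\alpha(W_v)=b$ form a set of independence number at most $a/b$ in $B$. Since $a/b+b\le a+1$, induction gives
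$$
|W|\le\sum_{b=1}^a3d\,5^{a/b}\,(15dr)^{t-1}5^b\le(15dr)^t5^a .
$$

Now take a hole in $B^t$, and classify its nodes by the first entry on which they do not all agree. Each class is a proper subset of the hole, and every other node of the hole is adjacent to all of the class or to none of it. In a chordless cycle of length at least five, such a class is a single node. The hole is therefore isomorphic to a hole of $B$, and so $s\le r$.

It follows that in any induced subgraph of $B^t$, every clique or cycle facet has right-hand side at most $r$. No coefficient exceeds the right-hand side, and by (2.1) the support has at most $\rho=(15dr)^t5^r$ nodes. Hence the vector with all entries $1/\rho$ satisfies all these facets.

Take $t=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $m=\lceil n^{1/t}\rceil$. Any induced subgraph of $B^t$ on $n$ nodes has gap at least $n/(\rho r^t)$, and
$$\log(\rho r^t)=O(t\log\log m+\log m)=O(\sqrt{\log n\log\log n}).\qquad∎$$

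## 3. Lifting sequences with prescribed coefficients

From now on $L$ is an integer exceeding a sufficiently large absolute constant, and
$$K=2^L,\qquad M=K^2,\qquad\nu=24L.$$
Fix words $\sigma^1,\dots,\sigma^M\in\{0,1\}^\nu$, any two of which differ in at least $\nu/4$ places. Random words have this property with positive probability, by Hoeffding's inequality and $M^2e^{-\nu/8}<1$.

We first define an auxiliary graph that depends only on $L$.

**Definition 3.1.** The *frame* consists of layers $H_0=\{h_0\},H_1,\dots,H_{24L}$ and of nodes $z_i,y_{i,0},y_{i,1}$ for $0\le i\le\nu$. For $q\ge1$, the layer $H_q$ has one node $h(q,J)$ for each subset $J$ of $\{0,q-3,q-2,q-1\}\cap\{0,\dots,q-1\}$. All pairs of nodes are adjacent, with the following exceptions:

(a) $h(q,J)$ is non-adjacent to all nodes of $H_{q'}$ for $q'\in J$;

(b) $z_1,\dots,z_\nu$ are non-adjacent to all nodes of $H_{12L}$, and $z_0$ is non-adjacent to all nodes of $H_{24L}$;

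(c) $y_{i,0}$ and $y_{i,1}$ are non-adjacent to $z_i$, and to $y_{i',0},y_{i',1}$ for all $i'\ne i$.

The frame has at most $460L$ nodes. For a word $\sigma$, let $Y(\sigma)$ be the independent set $\{y_{0,0},y_{1,\sigma_1},\dots,y_{\nu,\sigma_\nu}\}$.

We say that a node set $X$ *blocks* an edge of a hole $S$ if each end of the edge has a neighbour in $X$. An independent set $I\subseteq S$ with no neighbour in $X$ meets $2|I|$ edges of the hole, none of them blocked. Hence

$$
|I|\le s-t\quad\text{if $X$ blocks at least $2t$ edges.}\tag{3.1}
$$

**Definition 3.2.** A *configuration* in $G$ consists of a hole $S$ of length $2s+1$, an induced copy of the frame, and a set $W=\{w_1,\dots,w_M\}$. These are pairwise disjoint and satisfy the following for some integer $a\ge\nu$:

(i) $s$ is prime and $8a\le s<K$;

(ii) every frame node other than $h_0$ is adjacent to all of $S$, while $h_0$ blocks at least two edges of $S$ and has a non-neighbour in $S$;

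(iii) the non-neighbours of $w_i$ in the frame are exactly the nodes of $Y(\sigma^i)$;

(iv) $\alpha(W)\le a$, and every independent set $X\subseteq W$ blocks at least $2|X|$ edges of $S$.

**Theorem 3.3.** *If $G$ contains a configuration, then some cycle facet $\beta x\le s$ obtained from $S$ has $\beta_w=1$ for all $w\in W$.*

**Proof.** We describe an initial segment of the lifting order. Lift $h_0$ first. By (ii) and (3.1), its coefficient $u$ lies in $\{1,\dots,s-1\}$.

*Step 1: addition modulo $s$.* We shall lift at most one node from each layer, in increasing order of the layers. By choosing $J$, we may prescribe the earlier non-neighbours of the new node to be any set of lifted nodes from $H_0$ and the three preceding layers.

Let $p$ be the node lifted last, and let $p'$ be either $p$ or $h_0$. Suppose that their coefficients are $f,g\in\{1,\dots,s-1\}$ with $f+g\ne s$. Lift four nodes from consecutive layers as follows.

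| node | earlier non-neighbours | coefficient by (1.1) |
|---|---|---|
| $v_1$ | $p$ | $s-f$ |
| $v_2$ | $v_1$ | $f$ |
| $v_3$ | $p'$ | $s-g$ |
| $v_4$ | $v_2,v_3$ | $s-\max(f,s-g)$ |

The last line uses the fact that $v_2$ and $v_3$ are adjacent.

If $f+g<s$, then $v_4$ has coefficient $g$. Lift $v_5$ with earlier non-neighbours $v_2,v_4$, and then $v_6$ with earlier non-neighbour $v_5$. Their coefficients are $s-f-g$ and $f+g$.

If $f+g>s$, then $v_4$ has coefficient $s-f$. Lift $v_5$ with earlier non-neighbours $v_3,v_4$. Its coefficient is $f+g-s$.

In both cases at most six layers produce the residue of $f+g$ modulo $s$.

*Step 2: arbitrary coefficients.* Since $s$ is prime, every number in $\{1,\dots,s-1\}$ is congruent to $\mu u$ for some $1\le\mu<s<2^L$. Following the binary expansion of $\mu$, we reach it from $u$ by at most $2(L-1)$ doublings and additions of $u$. Every intermediate multiplier lies between $1$ and $\mu$, so no intermediate residue is zero. We append two nodes that copy the result, as $v_1,v_2$ do above. The computation then uses between $2$ and $12L$ consecutive layers, and its only input is $h_0$.

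Put
$$b=\lfloor(s-2)/\nu\rfloor,\qquad b_1=\dots=b_\nu=b,\qquad b_0=s-1-\nu b .$$
Then $1\le b_0\le\nu$, $\sum_{i=0}^\nu b_i=s-1$ and $\nu b\ge s-1-\nu\ge4a$. Carry out one computation that ends in $H_{12L}$ with coefficient $b$, and then another that ends in $H_{24L}$ with coefficient $b_0$.

Next lift the nodes $z_i$. By (b), $z_i$ receives the coefficient $s-b_i$. Then lift the $y$-nodes in any order. We claim that $y_{i,0}$ and $y_{i,1}$ receive $b_i$. Their earlier non-neighbours are $z_i$ and some $y$-nodes with other first indices, all of which are adjacent to $z_i$. By induction, an independent set of those $y$-nodes has weight at most $s-1-b_i$. The maximum in (1.1) is therefore $s-b_i$, which proves the claim.

*Step 3: the set $W$.* Give each node of $W$ weight one, and each node lifted so far its coefficient. We show that every independent set $I$ of these nodes and of $S$ has weight at most $s$. We may assume that $X=I\cap W$ is nonempty. By (iii), all frame nodes in $I$ are then $y$-nodes.

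If $I$ has no $y$-node, its weight is at most $|X|+(s-|X|)$ by (iv) and (3.1).

If $I$ has a $y$-node, it has no node of $S$. For $|X|=1$ its weight is at most $1+(s-1)$. For $|X|\ge2$, the words of two members of $X$ differ in at least $\nu/4$ places $i$, and for these $I$ contains neither $y_{i,0}$ nor $y_{i,1}$. Its weight is then at most $a+s-1-\nu b/4<s$.

Now lift $w_1,\dots,w_M$. By induction and what was just shown, the maximum in (1.1) for $w_i$ is at most $s-1$. The set $Y(\sigma^i)$ attains this value, so $\beta_{w_i}=1$. Finally, lift all remaining nodes of $G$. ∎

**Example 3.4.** For $s=7$ and $f=g=5$, Step 1 produces the coefficients $2,5,2,2,3$. The last is the residue of $10$ modulo $7$.

## 4. Odd cycles in mixed sets

Throughout this section $G$ has no clique and no independent set of size $K$. Put
$$
\varepsilon=K^{-3},\qquad\delta=K^{-4000L},\qquad\gamma=\delta^{1100},\qquad\eta=\gamma^{2L}.
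$$
Thus $\log(1/\delta)=O(L^2)$ and $\log(1/\eta)=O(L^3)$. A node counts neither as its own neighbour nor as its own non-neighbour.

**Definition 4.1.** A node *splits* a set $B$ if it has at least $\varepsilon|B|$ neighbours and at least $\varepsilon|B|$ non-neighbours in $B$. A nonempty set $U\subseteq N$ is *mixed* if, for every $B\subseteq U$ with $|B|\ge\eta|U|$, fewer than $2\eta|U|$ nodes of $U$ fail to split $B$.

A *cograph* is a graph built from single nodes by disjoint unions and complete joins. Its order is at most the product of its clique and independence numbers. Let $g(U)$ be the largest order of an induced cograph in $U$, so that $g(U)<K^2$. The next lemma is the argument of Erdős and Hajnal [3].

**Lemma 4.2.** *If $U$ is not mixed and $\eta|U|\ge K^3$, then some $U'\subseteq U$ has $|U'|\ge\eta|U|/2$ and $g(U')\le g(U)/2$.*

**Proof.** After complementing the graph if necessary, there are sets $A,B\subseteq U$ of size at least $\eta|U|$ such that each node of $A$ has fewer than $\varepsilon|B|$ neighbours in $B$. Take a largest cograph in $A$, and delete its nodes and their neighbours from $B$. This removes at most $K^2(1+\varepsilon|B|)\le|B|/2$ nodes. The remaining set $B'$ satisfies $g(A)+g(B')\le g(U)$, so $A$ or $B'$ will do. ∎

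For a graph $F$, let $t(F,U)$ be the probability that a uniformly random map from the nodes of $F$ to $U$ is an *embedding*, that is, an isomorphism onto an induced subgraph. Write $t_r(U)$ when $F$ has $r$ nodes and no edges, and define
$$a(U)=\max\{r:t_r(U)\ge\delta^r\}.$$
Then $1\le a(U)<K$. A tuple is *independent* if its entries are distinct and pairwise non-adjacent. Let $Z(I)$ be the set of common non-neighbours of the entries of $I$. The next lemma is a counting version of a step in [1, proof of Theorem 2.2].

**Lemma 4.3.** *Let $r=a(U)\ge2$. Let $\lambda_i$ be the fraction of tuples $I\in U^i$ that are independent and satisfy $|Z(I)\cap U|\ge\delta^4|U|$. Then $\sum_{r/2\le i<r}\lambda_i\ge\delta^r/2$.*

**Proof.** Reveal a random $r$-tuple one entry at a time. Consider the event that it is independent but that no prefix of length $i\in[r/2,r)$ is counted by $\lambda_i$. In this event each of the last $\lfloor r/2\rfloor$ entries falls into a previously determined set of relative size less than $\delta^4$. The event therefore has probability at most $\delta^{4\lfloor r/2\rfloor}\le\delta^r/2$, whereas $t_r(U)\ge\delta^r$. ∎

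**Lemma 4.4.** *If $U$ is mixed, $B\subseteq U$ and $|B|\ge\gamma^L|U|$, then $a(B)\ge\nu$.*

**Proof.** Choose $\nu$ nodes in succession. Require each to lie in, and to split, the set $B'$ of common non-neighbours in $B$ of its predecessors. At every stage $|B'|\ge\varepsilon^\nu|B|\ge4\eta|U|$, so at least half of the nodes of $B'$ qualify. Hence $t_\nu(B)\ge(\varepsilon^\nu/2)^\nu\ge\delta^\nu$. ∎

Now fix a mixed set $U$, and start with $U_1=U$. As long as some $Z\subseteq U_1$ has $|Z|\ge\gamma|U_1|$ and $a(Z)<a(U_1)/2$, replace $U_1$ by $Z$. This happens at most $L$ times. Writing $a=a(U_1)$ for the final set, we have

$$
|U_1|\ge\gamma^L|U|,\qquad\nu\le a\le a(U),\tag{4.1}
$$

$$
a(Z)\ge a/2\quad\text{for all }Z\subseteq U_1\text{ with }|Z|\ge\gamma|U_1|.\tag{4.2}
$$

We show that every large subset of $U_1$ contains many chordless cycles of a prescribed length well above $a$.

**Lemma 4.5.** *Let $R\subseteq U_1$ with $|R|\ge\delta^{1/2}|U_1|$, and let $5\le\ell\le33a$. Then the cycle $C_\ell$ satisfies $t(C_\ell,R)\ge\gamma^{5\ell}$.*

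**Proof.** We first prove that

$$
t_{2\ell}(R)\ge\gamma^{4\ell}.\tag{4.3}
$$

Let $\mathcal I_q$ be the set of independent tuples $I$ from $R$ that have length at least $qa/4$ and satisfy $|Z(I)\cap R|\ge\delta^{4q}|R|$. Give a tuple of length $i$ the mass $(\gamma|R|)^{-i}$. We claim that $\mathcal I_q$ has total mass at least one for $0\le q\le264$. The empty tuple shows this for $q=0$.

Let $q<264$, $I\in\mathcal I_q$ and $Z=Z(I)\cap R$. By (4.2), $r=a(Z)\ge a/2\ge2$. Append to $I$ any tuple counted in Lemma 4.3 for the set $Z$. The result lies in $\mathcal I_{q+1}$. Since $|Z|/(\gamma|R|)\ge\delta^{-4}$, the total mass of these extensions, divided by the mass of $I$, is
$$
\sum_{r/2\le i<r}\lambda_i\left(\frac{|Z|}{\gamma|R|}\right)^i\ge\delta^{-2r}\cdot\frac{\delta^r}{2}\ge K .
$$
An independent tuple has at most $K$ prefixes, so the claim follows.

There are at most $K$ possible lengths. Hence some $r\ge66a\ge2\ell$ has $t_r(R)\ge\gamma^r/K\ge\gamma^{r+1}$. Put $h=\lfloor r/(2\ell)\rfloor$. Disjoint blocks of a random tuple are stochastically independent, so $t_r(R)\le t_{2\ell}(R)^h$. Since $r+1\le4\ell h$, this proves (4.3).

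Next, for any graph $F$ and distinct non-adjacent nodes $u,v$ of $F$, we claim that

$$
t(F,R)\le2K^3\,t(F+uv,R)+\gamma^6\,t(F-u,R)+\gamma^6\,t(F-v,R).\tag{4.4}
$$

Fix an embedding of $F-u-v$ in $R$. Let $A$ be the set of images of $u$ that extend it to an embedding of $F-v$. Let $B$ be the set of images of $v$ that extend it to an embedding of $F-u$. There are at most $|A||B|$ extensions to $F$.

If $A$ or $B$ has fewer than $\gamma^6|R|$ elements, then $|A||B|\le\gamma^6|R|(|A|+|B|)$. Otherwise both have at least $4\eta|U|$ elements, so at least half of the nodes of $A$ split $B$. There are then at least $\varepsilon|A||B|/2$ extensions to $F+uv$. Summing over the embeddings of $F-u-v$ gives (4.4).

Let $\mathcal F$ consist of the graphs isomorphic to a subgraph, not necessarily induced, of the disjoint union of $C_\ell$ and $\ell$ isolated nodes. Choose $F\in\mathcal F$ to maximize
$$\Phi(F)=t(F,R)\,K^{4e(F)}\,\gamma^{-5|F|},$$
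where $e(F)$ and $|F|$ are the numbers of edges and nodes. By (4.3), $\Phi(F)\ge\gamma^{-6\ell}$. Members of $\mathcal F$ with at most $\ell$ nodes have $\Phi\le K^{4\ell}\gamma^{-5\ell}<\gamma^{-6\ell}$, so $|F|>\ell$. By moving isolated nodes, we may therefore assume that $F$ contains all nodes of $C_\ell$.

Suppose that an edge $uv$ of $C_\ell$ is missing from $F$. Maximality gives $t(F+uv,R)\le K^{-4}t(F,R)$. Since all degrees are at most two, it also bounds each of $t(F-u,R)$ and $t(F-v,R)$ by $K^8\gamma^{-5}t(F,R)$. Then (4.4) yields $1\le2/K+2K^8\gamma$, which is false.

Thus $C_\ell$ is an induced subgraph of $F$, and
$$t(C_\ell,R)\ge t(F,R)\ge\gamma^{-6\ell}K^{-4\ell}\gamma^{10\ell}\ge\gamma^{5\ell}.\qquad∎$$

**Theorem 4.6.** *Let $G$ have no clique and no independent set of size $K$, and let $U$ be a mixed set. Then $G$ contains a configuration with $s\le16\,a(U)$.*

**Proof.** Take $U_1$ and $a$ as in (4.1) and (4.2). By Bertrand's postulate there is a prime $s$ with $8a\le s\le16a$. Put $\ell=2s+1\le33a$.

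We need sets $T_1,\dots,T_M\subseteq\{1,\dots,4a\}$, each of size at most $\nu$, such that

$$
\text{any $t\le a$ of these sets together contain at least $2t$ elements.}\tag{4.5}
$$

Form each $T_i$ by $\nu$ independent uniform draws. The probability that (4.5) fails is at most
$$
\sum_{t=1}^aM^t\binom{4a}{2t}\left(\frac{2t}{4a}\right)^{\nu t}\le\sum_{t\ge1}\left(Me^22^{2-\nu}\right)^t<1,
$$
so such sets exist.

We now keep a set of candidates for every frame node not yet placed, one for every $w_i$, and one common set of candidates for the nodes of the hole. There are at most $2M$ such sets, and initially all equal $U_1$. Each will shrink at most $460L+2\nu+1$ times, retaining at least a fraction $\varepsilon$ each time. All sets that occur therefore have size at least

$$
\delta^{1/2}|U_1|\ge\gamma^{L+1}|U|>4M\eta|U|.\tag{4.6}
$$

In particular, each candidate set contains a node that splits all the candidate sets.

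*Step 1: the frame without $h_0$.* This is the usual greedy embedding, as in [3]. Place the frame nodes other than $h_0$ one at a time, always choosing a candidate that splits all candidate sets. Restrict each other set to the neighbours or the non-neighbours of the chosen node, as Definitions 3.1 and 3.2 require. At the end we have candidate sets $B_0$ for $h_0$, $B_i$ for $w_i$, and $R$ for the hole. They are pairwise disjoint, because they prescribe different adjacencies to the nodes already placed.

*Step 2: the hole.* For an arbitrary tuple $(u_1,\dots,u_\ell)\in R^\ell$, scan the $s$ pairs $(u_1,u_2),\dots,(u_{2s-1},u_{2s})$ in order. Call a pair *good* if the following holds for each current set $B_i$, $0\le i\le M$: the first node splits $B_i$, and the second node splits both the set of neighbours and the set of non-neighbours of the first node in $B_i$. At the $q$-th good pair, for $q\le4a$, make these replacements:

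- for each $i\ge1$ with $q\in T_i$, restrict $B_i$ to the common neighbours of the pair;
- if $q\le2$, restrict $B_0$ to the common neighbours of the pair;
- if $q=3$, restrict $B_0$ to the common non-neighbours of the pair.

Suppose that the tuple is uniformly random. Given the preceding pairs, a pair fails to be good with probability at most $6(M+1)\eta|U|/|R|\le\gamma^{32}$. The probability that at least $s/2$ pairs fail is therefore at most
$$2^s\gamma^{16s}<\gamma^{15s}\le\gamma^{5\ell}.$$
By Lemma 4.5, some tuple lists a hole $S$ in cyclic order and has more than $s/2\ge4a$ good pairs. Fix this tuple and the resulting sets $B_i$. Note that $s\le\alpha(G)<K$.

*Step 3: the node $h_0$ and the set $W$.* Choose $h_0\in B_0$ splitting $B_1,\dots,B_M$, and restrict these sets to the neighbours of $h_0$. Every choice of nodes $w_i\in B_i$ now satisfies conditions (i)–(iii) of Definition 3.2. By (4.5), any $t\le a$ of the $w_i$ block at least $2t$ edges of $S$.

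It remains to ensure that $\alpha(W)\le a$. Choose the $w_i\in B_i$ independently and uniformly. By the definition of $a$ we have $t_{a+1}(U_1)<\delta^{a+1}$. By (4.6), any given $a+1$ of the $w_i$ therefore form an independent set with probability less than $\delta^{(a+1)/2}$. Since $(M\delta^{1/2})^{a+1}<1$, some choice has $\alpha(W)\le a$, and (iv) holds. ∎

## 5. The upper bounds

The two preceding sections combine into a statement of Ramsey type.

**Theorem 5.1.** *There is an absolute constant $\theta_0>0$ with the following property. Let $L$ be a sufficiently large integer, $K=2^L$ and $k\ge1$. Let $G$ be a graph on $m$ nodes, where $L^4\le\theta_0\log m$, with no clique and no independent set of size $K$. Then at least one of the following holds:*

(A) *$G$ has an independent set of size at least $\theta_0k\log m/L^2$;*

(B) *$G$ has a cycle facet with right-hand side $s\le\min(k,K)$ and at least $K^2$ coefficients equal to one.*

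**Proof.** Start with $U=N$ and $I=\emptyset$. As long as $|U|\ge\sqrt m$, apply whichever of the following rules is appropriate.

1. If $U$ is not mixed, replace it by the subset given by Lemma 4.2. The lemma applies because $\eta\sqrt m\ge K^3$ for small $\theta_0$.
2. If $U$ is mixed and $a(U)>k/16$, then Lemmas 4.3 and 4.4 give an independent set $J\subseteq U$ with $|J|>k/32$ and $|Z(J)\cap U|\ge\delta^4|U|$. Add $J$ to $I$ and replace $U$ by $Z(J)\cap U$.
3. If $U$ is mixed and $a(U)\le k/16$, stop. Theorems 4.6 and 3.3 give (B).

The set $I$ remains independent. The number $g(U)$ never increases, so rule 1 is used at most $2L$ times. Together these uses retain a fraction of $U$ that is at least
$$(\eta/2)^{2L}=2^{-O(L^4)}\ge m^{-1/4},$$
provided that $\theta_0$ is small. If rule 3 is never used, then $|U|$ falls below $\sqrt m$. Rule 2 must then have been used at least $\log m/(16\log(1/\delta))=\log m/(64000L^2)$ times, which gives (A). ∎

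**Theorem 5.2.** *There is an absolute constant $\theta>0$ such that, for large $n$ and $1\le k\le2^{\theta(\log n)^{1/4}}$,*
$$\Gamma_k(n)=O\!\left(\frac{n\log^3(k\log n)}{k\log^2n}\right).$$

**Proof.** Put $\kappa=k\log^2n$, $L=\lceil2\log\kappa\rceil$ and $K=2^L\ge\kappa^2$. For small $\theta$ and large $n$ we have $L^4\le\theta_0\log\sqrt n$ and $\kappa\le\sqrt n$.

Let $x\in P_k$, and note that $0\le x_v\le1$. Scale $c\ge0$ so that its largest entry is one, and let $z\ge1$ be the optimal value of (P). Put
$$N'=\{v\in N:c_v\ge1/\kappa,\ x_v\ge1/\kappa\}.$$
If $N'$ contains an independent set of size $K$, then $z\ge\kappa$ and $cx/z\le n/\kappa$. Assume that it does not. By the clique inequalities, $N'$ has no clique of size $K$ either.

No induced subgraph of $G[N']$ satisfies (B). Indeed, its lifting order could be continued through the rest of $G$, giving a constraint of $P_k$ with $\beta x\ge K^2/\kappa>K\ge s$. By Theorem 5.1, every set of at least $\sqrt n$ nodes of $N'$ therefore contains an independent set of size at least
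$$A=\theta_0k\log n/(2L^2).$$
By the Erdős–Szekeres bound [4], a graph with $\alpha<K$ and clique number $q$ has at most $\binom{K+q-1}{q}\le K^q$ nodes. Every such set thus also contains a clique of size at least
$$D=\log n/(2L).$$

It follows that fewer than $\sqrt n$ nodes of $N'$ have $c_v>z/A$, and fewer than $\sqrt n$ have $x_v>1/D$. The nodes outside $N'$ contribute at most $n/\kappa$ to $cx$. Hence
$$
cx\le\frac n\kappa+2\sqrt n+\frac{nz}{AD}\le\left(3+\frac{4L^3}{\theta_0}\right)\frac{nz}{\kappa}.\qquad∎
$$

Corollary 2.2 and Theorem 5.2 prove (1.2). The next corollary, with Theorem 2.4, proves (1.3).

**Corollary 5.3.** *For large $n$ we have $\Gamma_\infty(n)\le n\,2^{-\theta(\log n)^{1/4}}$.*

**Proof.** Take $k=\lfloor2^{\theta(\log n)^{1/4}}\rfloor$. Then $\Gamma_\infty(n)\le\Gamma_k(n)$ and $\log^3(k\log n)=o(\log^2n)$. ∎

## 6. Conclusions

The facets with integer coefficients and right-hand side one are exactly the clique facets [9, Corollary 2.5]. For larger right-hand sides Padberg's list is incomplete, but (1.2) shows that it is nearly sufficient for the worst-case gap. For $k\le2^{\theta(\log n)^{1/4}}$, no family of facets with integer coefficients and right-hand side at most $k$ improves that gap by more than a factor $O(\log^3(k\log n))$. This compares two worst cases. It does not say that $P_k$ and $Q_k$ are close for each individual graph, and it gives no efficient separation algorithm.

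Some restriction on $k$ is necessary. By Theorem 2.4, the upper bound in (1.2) fails for $k=2^{C\sqrt{\log n\log\log n}}$ with a large constant $C$. We have not determined where between these two values of $k$ the gain from longer cycles ends, and correspondingly (1.3) leaves the exponent of $\log n$ between $1/4$ and $1/2$. Our exponent $1/4$ comes from four factors of order $L$: the size of the frame, the logarithmic cost of each prescribed adjacency, the number of halvings of $a(U)$, and the number of halvings of $g(U)$. Saving any one of them would give the exponent $1/3$.

## References

[1] N. Alon and B. Sudakov, "On graphs with subgraphs having large independence numbers", *Journal of Graph Theory* 56 (2007) 149–157; arXiv:0706.4099.

[2] P. Erdős, "Some remarks on chromatic graphs", *Colloquium Mathematicum* 16 (1967) 253–256.

[3] P. Erdős and A. Hajnal, "Ramsey-type theorems", *Discrete Applied Mathematics* 25 (1989) 37–52.

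[4] P. Erdős and G. Szekeres, "A combinatorial problem in geometry", *Compositio Mathematica* 2 (1935) 463–470.

[5] U. Feige, "Randomized graph products, chromatic numbers, and the Lovász ϑ-function", *Combinatorica* 17 (1997) 79–90.

[6] M.X. Goemans, "Worst-case comparison of valid inequalities for the TSP", *Mathematical Programming* 69 (1995) 335–349.

[7] K.L. Hoffman and M. Padberg, "Solving airline crew scheduling problems by branch-and-cut", *Management Science* 39 (1993) 657–682.

[8] G.L. Nemhauser and G. Sigismondi, "A strong cutting plane/branch-and-bound algorithm for node packing", *Journal of the Operational Research Society* 43 (1992) 443–457.

[9] M.W. Padberg, "On the facial structure of set packing polyhedra", *Mathematical Programming* 5 (1973) 199–215.

[10] L.E. Trotter, "A class of facet producing graphs for vertex packing polyhedra", *Discrete Mathematics* 12 (1975) 373–388.

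[11] L.A. Wolsey, "Further facet generating procedures for vertex packing polytopes", *Mathematical Programming* 11 (1976) 158–163.
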